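\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Associative Memory with Linear Error Tolerance\\ from Polylogarithmically Many Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An associative memory learns a network from a dataset and then uses local computations on that network to restore corrupted messages. We consider datasets that form the null space of a random $m\times n$ matrix with about $d$ sub-Gaussian entries per column. For $m=\Theta(n/\log n)$, Mazumdar and Rawat learn this matrix in polynomial time from a spanning set of the dataset and correct $\Omega(n/(d^2\log^2 n))$ adversarial errors. We improve both phases. Our learning phase recovers the matrix exactly from ${\rm polylog}(n)$ random messages, runs in polynomial time, and allows $m=\Theta(n)$. Our recall phase converges geometrically to the correct message under $\Omega(m/\log(n/m))$ adversarial errors once $d$ is at least a constant times $\log(n/m)$. This order is optimal for stable recall. In particular, a dataset of dimension $\Theta(n)$ can be learned from $O(\log^4 n)$ examples and recalled from $\Omega(n)$ adversarial errors on a network with $O(n)$ nodes.
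\end{abstract}

\section{Introduction}

An associative memory for a dataset $\cM$ of $n$-length vectors works in two phases. The \emph{learning phase} sees members of $\cM$ and builds a weighted graph. The \emph{recall phase} receives a corrupted member of $\cM$ and must restore it. Recall has to be \emph{neurally feasible}: it proceeds in rounds, and in each round a node uses only its own state and the messages of its neighbors. One would like a graph with $O(n)$ nodes that is efficiently learnable, stores exponentially many messages, and tolerates $\Omega(n)$ errors.

Hopfield networks with Hebbian weights \cite{Hop82} store only $O(n/\log n)$ random messages \cite{MPRV87}, but structured datasets can be much larger. Karbasi, Salavati and Shokrollahi \cite{KSS14} use linear constraints to obtain exponential capacity under random errors. Mazumdar and Rawat \cite{MR15} treat adversarial errors through sparse recovery. Chaudhuri and Fiete \cite{CF17} build expander networks with exponentially many states and linear error tolerance, where the states are determined by the construction. Lucas and Krotov \cite{LK26} learn binary expander codes of constant check weight from $O(\log n)$ codewords. Their rule inspects all tuples of the size of a check, so it is not polynomial when the check weight grows.

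Our starting point is the end-to-end guarantee of Mazumdar and Rawat \cite{MR17}. There $\cM$ is the null space of a sparse random $m\times n$ matrix $B$ with column degree $d$. The matrix is recovered from a basis of $\cM^\perp$ by square dictionary learning \cite{SWW12,A16,BN16}, and errors are removed by expander decoding \cite{JXHC09}. Their main theorem takes $m=cn/\log n$ and corrects $\Omega(n/(d^2\log^2 n))$ errors. For $m=cn$ and $d=C\log n$ they correct $\Omega(n/\log^2 n)$ errors, with quasi-polynomial learning time.

Sharpening these two tools cannot give linear error tolerance. Let $w=dn/m$ be the typical weight of a constraint. The reduction to dictionary learning needs $B$ to have full row rank, and $B$ has zero rows unless $w=\Omega(\log m)$. On the other hand, only sets of size $O(m/d)=O(n/w)$ can expand by a factor $\Omega(d)$. The approach therefore stops at $O(n/\log n)$ errors. It also needs at least $n-m$ messages, since it begins by computing $\cM^\perp$.

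In this paper we remove both limitations for the same dataset model. We learn $B$ from the empirical covariance of $O(w^2\log^2 n)$ messages, although these span a negligible part of $\cM$. We then give a recall algorithm whose radius does not decrease with $d$. When $m=\Theta(n)$, it tolerates so many errors that a typical constraint contains $\Theta(w)$ of them.

The recall problem is a sparse recovery problem for matrices that are too dense to be expanders at the required scale and too sparse for the usual restricted isometry arguments. Abdalla \cite{Abd22} points out this intermediate regime and poses a conjecture about it for $0/1$ Bernoulli matrices. Krahmer and Ward \cite{KW14} show that sparse Gaussian matrices preserve an $\ell_1$--$\ell_2$ interpolation norm of a \emph{fixed} vector. We use the same norm, but adversarial errors require a bound for all sparse vectors at once.

Sec.~\ref{sec:main} describes the model, the results and the techniques. Sec.~\ref{sec:proof} proves the main theorem, treating learning in Sec.~\ref{sec:learning} and recall in Sec.~\ref{sec:recall}. Sec.~\ref{sec:limits} bounds the possible error tolerance. Appendix~\ref{app} contains the random matrix estimates used for learning.

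\section{Main results and techniques}\label{sec:main}

\subsection{Model for datasets}

We use the \emph{sparse-sub-Gaussian model} of \cite{MR17}. Fix a sub-Gaussian random variable $R$ that has mean zero and variance one and is almost surely nonzero. Up to scaling, this covers both examples in \cite{MR17}: Gaussian weights and weights uniform on $\{\pm1,\dots,\pm q\}$. Independently for each $j\in[n]$, draw $d$ uniform elements of $[m]$ with replacement, and call the resulting set $\cN_j$. Let $\xi_{ij}$ indicate that $i\in\cN_j$, and let the $R_{ij}$ be independent copies of $R$. Define
\[
B_{ij}=\xi_{ij}R_{ij},\qquad \cM=\{x\in\mathbb R^n:Bx=0\},\qquad w=\frac{dn}{m},\qquad L=\log\frac nm .
\]
An \emph{example} is an independent standard Gaussian vector of $\cM$. Its covariance is the orthogonal projector $P$ onto $\cM$. The algorithms know $n,m,d$ and the law of $R$, and they use exact real arithmetic.

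The network is the bipartite graph $\cG$ that joins the \emph{variable} $j$ to the \emph{checks} in $\cN_j$. We write $\cN(S)$ for the neighborhood of a set $S$ of variables. Row $i$ of $B$ is $b_i$, its support is $S_i$, and column $j$ is $B_j$. We put $\mu=\E|R|$ and $\theta=\mathbb P\{\xi_{ij}=1\}$. For our parameters, $\theta=(1-o(1))d/m$. We write $\sigma_k(v)$ for the $\ell_1$ norm of $v$ after its $k$ largest entries in magnitude are deleted. Constants may depend on the law of $R$, and unnumbered constants $c,C$ may change from line to line. ``W.h.p.'' means with probability $1-o(1)$ as $n\to\infty$.

\subsection{Our main results}

Let $\kappa$ be the maximum of $\|b_i\|_1/|B_{ij}|$ over the nonzero entries of $B$. For both examples of weights above, $\kappa\le n^{O(1)}$ w.h.p.

\begin{theorem}\label{thm:main}
There are positive constants $c_0,c_*,C_0,C_1$ with the following property. Suppose that
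\begin{equation}\label{eq:range}
d\ge4,\qquad m\le c_0n,\qquad C_0\log n\le w\le\exp\big((\log n)^{1/3}\big).
\end{equation}
Then w.h.p. $\dim\cM=n-m$ and the following statements hold.
\begin{enumerate}
\item[(a)] \emph{Learning.} From $O(w^2\log^2n)$ examples, the rows of $B$ are recovered exactly, up to order and scaling, with $n^{2+o(1)}$ arithmetic operations. They are also recovered in polynomial time from any spanning set of $\cM$.
\item[(b)] \emph{Recall for every degree.} A neurally feasible algorithm on the learned network recovers $x$ exactly from $x+e$ in $O(n)$ rounds, for all $x\in\cM$ and all $e$ with
\[
|\supp e|\le c_*\,\frac md\Big(\frac mn\Big)^{10/(3d-10)} .
\]
\item[(c)] \emph{Recall beyond expansion.} If $d\ge C_1\log(n/m)$, a second neurally feasible algorithm converges to $x$ from $x+e$, for all $x\in\cM$ and all $e$ with
\[
|\supp e|\le c_*\,\frac{m}{\log(n/m)} .
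\]
Specifically, given any $\Delta\ge\|e\|_1$ and $r\ge1$, it takes $O(rd\log n)$ rounds and returns $\hat x$ with $\|\hat x-x\|_\infty\le2^{-r}\kappa^{O(\log n)}\Delta$.
\end{enumerate}
\end{theorem}

If the errors in (c) are integers, rounding gives exact recovery with $r=O(\log\Delta+\log n\log\kappa)$. If no bound on $\|e\|_1$ is known, the outputs for $(\Delta,r)=(2^q,2q)$, $q=1,2,\dots$, converge to $x$.

The table compares orders of magnitude, with $c$ a small enough constant.
\begin{center}\small
\begin{tabular}{l|c|c|c}
Parameters & Errors in \cite{MR17} & Errors here & Examples here\\ \hline
$m=cn/\log n$, $d$ constant & $n/\log^2n$ & $n/(\log n)^{1+10/(3d-10)}$ & $\log^4n$\\
$m=cn/\log n$, $d=\Theta(\log n)$ & $n/\log^4n$ & $n/(\log n\log\log n)$ & $\log^6n$\\
$m=cn$, $d=\Theta(\log n)$ & $n/\log^2n$ & $n$ & $\log^4n$
\end{tabular}
\end{center}
In every row \cite{MR17} needs $n-m$ messages, and in the last row it needs quasi-polynomial time. Part (b) alone improves its general radius $m^2/(2d^2n)$ by an unbounded factor for all $d\ge7$; the expansion argument in \cite{MR17} is effective only for $d>8$.

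The algorithm in (c) is also stable. Call a recall procedure \emph{$k$-stable on $V\subseteq[n]$} if, given $x+e$ and bounds $\Delta\ge\|e\|_1$ and $\sigma>\sigma_k(e)$, it estimates $x_V$ with $\ell_1$ error $O(\sigma)$. Theorem~\ref{thm:recall} gives this property with $k=\lfloor c_*m/L\rfloor$ and $|V|=(1-o(1))n$. Standard arguments show that this radius has the optimal order, and that a factor $(m/n)^{\Theta(1/d)}$ in (b) is unavoidable.

\begin{proposition}\label{prop:limits}
Assume \eqref{eq:range}. A procedure that is $k$-stable on at least $n/2$ coordinates has $k=O(m/L)$. Moreover, w.h.p., any procedure that corrects $k$ adversarial errors has $k=O(m(m/n)^{1/(d-1)})$.
\end{proposition}

The learning phase rests on the effect of a single constraint $b$ on the covariance. Dropping $b$ changes $P$ to $P+pp^T$ for a unit vector $p$, and this new matrix acts almost as the identity on vectors supported in $\supp b$. Three columns of $P$ suffice to estimate $p$. Adding the estimated rank-one term to the empirical covariance turns $b$ into the solution of a well-conditioned sparse regression problem. That problem has no noise, because every example satisfies $b$ exactly.

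For recall, we set aside a few variables with atypical weights and prove a null space property for the rest. Expansion controls the largest $\Theta(m/d)$ entries of a vector. If those entries do not dominate, the next ones are spread out enough for a small-ball estimate with failure probability $\ee^{-\Omega(m)}$. The resulting $\ell_1$ program is solved by an iteration in which checks transmit only signs.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Throughout we assume \eqref{eq:range} with $c_0\le1/\ee$, and we take $n$ large.

\subsection{Learning phase}\label{sec:learning}

\subsubsection{Structure of the covariance}

Let $t=\lceil2\log_2w\rceil$. The following facts are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:structure}
If $c_0$ is small enough and $C_0$ is large enough, then w.h.p. the following hold for all $i,j$.
\begin{enumerate}
\item[(a)] $0.9w\le|S_i|\le1.1w$, $|B_{ij}|\le C\sqrt{\log n}$ and $\|B_j\|_2^2\le w/50$. Each row has at least five entries of magnitude at least $1/2$.
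\item[(b)] $\|BB^T-wI\|\le w/2$ in operator norm. In particular, $B$ has rank $m$ and $w/2\le\|b_i\|_2^2\le3w/2$.
\item[(c)] At most one pair of distinct elements of $S_i$ is at distance at most $4t$ in $\cG-i$.
\item[(d)] Every vector of $\cM^\perp$ with at most $1.1w$ nonzero entries is a multiple of a row of $B$.
\end{enumerate}
\end{lemma}

Assume these conclusions. Fix a row $b=b_i$ with support $S$, and let $B'$ be $B$ without this row. Let $P'$ be the projector onto $\ker B'$, and put $Q=I-P'$ and $p=P'b/\|P'b\|_2$. Since $\langle b,x\rangle=\langle P'b,x\rangle$ for $x\in\ker B'$, we have
\begin{equation}\label{eq:rankone}
P=P'-pp^T .
\end{equation}

\begin{lemma}\label{lem:cov}
For every $l\in[n]$ we have $\sum_{j\in S}|Q_{lj}|\le1/10$ and $|p_l|\le C\sqrt{(\log n)/w}$. There are distinct $j_1,j_2,j_3\in S$ with $|p_{j_a}|\ge1/(4\sqrt w)$ such that, for every $l$,
\begin{equation}\label{eq:seed}
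|P_{lj_a}+p_lp_{j_a}|\le w^{-2}
\end{equation}
for at least two values of $a$. If $l$ is one of the three indices, \eqref{eq:seed} holds for the other two.
\end{lemma}

\begin{proof}
We use the classical decay of the inverse of a sparse well-conditioned matrix \cite{DMS84}. Let $Z=I-B'B'^T/w$. Then $\|Z\|\le1/2$, and
\[
Q_{lj}=B_l'^T(B'B'^T)^{-1}B_j'=\sum_{r\ge0}w^{-1}B_l'^TZ^rB_j' .
\]
The $r$th term has magnitude at most $2^{-r}/50$. It vanishes if the distance from $l$ to $j$ in $\cG-i$ exceeds $2r+2$. Hence $|Q_{lj}|\le1/25$ always, and $|Q_{lj}|\le w^{-2}$ if that distance exceeds $2t$. By Lemma~\ref{lem:structure}(c), at most two elements of $S$ are within distance $2t$ of $l$. Thus $\sum_{j\in S}|Q_{lj}|\le2/25+1.1/w\le1/10$.

The symmetric matrix $Q_{SS}$ therefore has norm at most $1/10$, so $0.45w\le\|P'b\|_2^2\le1.5w$. Also $\|P'b\|_\infty\le1.1\|b\|_\infty$. This gives the upper bound on $|p_l|$.

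Choose $j_1,j_2,j_3$ outside the exceptional pair of Lemma~\ref{lem:structure}(c), at positions where $b$ has magnitude at least $1/2$. Each of them is at distance more than $4t$ from the rest of $S$. So
\[
|(P'b)_{j_a}|\ge\tfrac{24}{25}\cdot\tfrac12-w^{-2}\|b\|_1\ge0.4,
\]
and $|p_{j_a}|\ge1/(4\sqrt w)$. Finally, each $l$ is within distance $2t$ of at most one $j_a$. For the other values of $a$ we have $|P'_{lj_a}|=|Q_{lj_a}|\le w^{-2}$, and \eqref{eq:seed} follows from \eqref{eq:rankone}.
\end{proof}

\subsubsection{Exact recovery of the rows of $B$}

Given examples $x^{(1)},\dots,x^{(N)}$, let $\hat P=N^{-1}\sum_qx^{(q)}x^{(q)T}$. Given a spanning set, compute $P$ and let $\hat P=P$. Then run the algorithm in Fig.~\ref{fig:learn}. The formula for $\alpha_1$ is the triad formula of one-factor analysis \cite{AR56}. Step 3 is orthogonal matching pursuit, and our analysis of it follows Tropp \cite{Tro04}.

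\begin{figure}[ht]
\hrule\smallskip
\textbf{Input:} $\hat P$. Consider every triple of distinct indices $j_1,j_2,j_3$ for which $\hat P_{j_1j_2},\hat P_{j_1j_3},\hat P_{j_2j_3}$ have magnitude at least $1/(20w)$ and a negative product. For each such triple:
\begin{enumerate}
\item Set $\alpha_1=(-\hat P_{j_1j_2}\hat P_{j_1j_3}/\hat P_{j_2j_3})^{1/2}$, $\alpha_2=-\hat P_{j_1j_2}/\alpha_1$ and $\alpha_3=-\hat P_{j_1j_3}/\alpha_1$.
\item For $l\in[n]$, let $\hat p_l$ be the median of the three numbers $-\hat P_{lj_a}/\alpha_a$. Write $\Gamma=\hat P+\hat p\hat p^T$.
\item Start with $U=\emptyset$ and $v=0$. While $\Gamma v\ne\hat p$ and $|U|<\lfloor1.1w\rfloor$, add to $U$ an index $l$ maximizing $|(\hat p-\Gamma v)_l|$, and set $v_U=\Gamma_{UU}^{-1}\hat p_U$. Abandon the triple if $\Gamma_{UU}$ is singular.
\item If $v\ne0$ and $\hat Pv=0$, record $\sqrt w\,v/\|v\|_2$.
\end{enumerate}
\textbf{Output:} the matrix $\hat B$ whose rows are the recorded vectors, with repetitions up to sign removed.
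\smallskip\hrule
\caption{Learning the constraints from the empirical covariance.}\label{fig:learn}
\end{figure}

\begin{theorem}\label{thm:learn}
Given $N=\lceil Cw^2\log^2n\rceil$ examples or a spanning set, w.h.p. the output, after reordering its rows, is
\begin{equation}\label{eq:Lambda}
\hat B=\Lambda B,\qquad\text{where $\Lambda$ is diagonal and }1/2\le|\Lambda_{ii}|\le2 .
\end{equation}
In the first case the algorithm uses $n^{2+o(1)}$ operations.
\end{theorem}

\begin{proof}
Let $\delta=\delta_0/\sqrt{\log n}$ for a small constant $\delta_0$. We use three properties of $\hat P$:
\begin{enumerate}
\item[(i)] $\hat Pb_i=0$ for all $i$;
\item[(ii)] $|\hat P_{lj}-P_{lj}|\le\delta/w$ for all $l,j$;
\item[(iii)] if $|\supp v|\le1.1w$ and $\hat Pv=0$, then $Pv=0$.
\end{enumerate}
They are immediate if $\hat P=P$. For examples, (i) always holds, and (ii) holds w.h.p. by Bernstein's inequality and a union bound. For (iii), almost surely the restrictions of the examples to any $U$ with $|U|\le N$ span the range of $P_{UU}$. If $v$ is supported in $U$ and $\hat Pv=0$, then $v$ is orthogonal to every example, so $v^TPv=0$.

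By (iii) and Lemma~\ref{lem:structure}(d), only multiples of rows are recorded. It remains to show that a given row $b$ is recorded. Take the triple from Lemma~\ref{lem:cov}, and choose the sign of $b$ so that $p_{j_1}>0$. The implied constants below do not depend on $\delta_0$.

\emph{Estimating $p$.} Since $w^{-2}\le\delta/w$, we have $|\hat P_{lj_a}+p_lp_{j_a}|\le2\delta/w$ whenever \eqref{eq:seed} holds. As $|p_{j_a}p_{j_{a'}}|\ge1/(16w)$, this gives
\[
\hat P_{j_aj_{a'}}=-(1+O(\delta))\,p_{j_a}p_{j_{a'}}\qquad(a\ne a').
\]
So the algorithm considers this triple, and $\alpha_a=(1+O(\delta))p_{j_a}$. Put $\omega_l=|p_l|+w^{-1/2}$. At least two of the numbers $-\hat P_{lj_a}/\alpha_a$ lie within $O(\delta\omega_l)$ of $p_l$, and hence so does their median. Therefore $|\hat p_l\hat p_j-p_lp_j|=O(\delta\omega_l\omega_j)$.

We have $\omega_l=O(\sqrt{(\log n)/w})$, and $\sum_{j\in S}\omega_j\le3\sqrt w$ because $\|p\|_2=1$. By \eqref{eq:rankone}, for every $l$,
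\[
\sum_{j\in S}|\Gamma_{lj}-P'_{lj}|\le1.1\delta+O(\delta\sqrt{\log n})\le1/10
\]
if $\delta_0$ is small. Together with Lemma~\ref{lem:cov}, this shows that
\begin{equation}\label{eq:nearid}
\|\Gamma h-h\|_\infty\le\|h\|_\infty/5\qquad\text{whenever }\supp h\subseteq S .
\end{equation}

\emph{Recovering $b$.} By (i), $\Gamma b=\langle\hat p,b\rangle\hat p$, and this is nonzero by \eqref{eq:nearid}. Thus $v^*=b/\langle\hat p,b\rangle$ satisfies $\Gamma v^*=\hat p$ exactly. Also, \eqref{eq:nearid} shows that $\Gamma_{UU}$ is invertible for all $U\subseteq S$.

Suppose that Step 3 has reached a proper subset $U$ of $S$. Then $h=v^*-v$ is nonzero and supported in $S$, and the residual is $\Gamma h$. It vanishes on $U$. By \eqref{eq:nearid}, its largest magnitude on $S$ is at least $0.8\|h\|_\infty$, and its largest magnitude off $S$ is at most $0.2\|h\|_\infty$. So the next index lies in $S\setminus U$. After $|S|$ steps we have $U=S$ and $v=v^*$, which is recorded. Lemma~\ref{lem:structure}(b) now gives \eqref{eq:Lambda}.

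\emph{Running time.} Each row of $P$ has Euclidean norm at most one. By (ii), each row of $\hat P$ then has $O(w^2)$ entries above the threshold. There are thus $O(nw^4)$ triples, and each costs $nw^{O(1)}$ operations because only the columns of $\Gamma$ in $U$ are needed. Forming $\hat P$ costs $O(n^2N)$.
\end{proof}

This proves Theorem~\ref{thm:main}(a).

\subsection{Recall phase}\label{sec:recall}

The events in this section depend only on $B$. On these events, the conclusions hold for every $\hat B$ of the form \eqref{eq:Lambda} and every query $y=x+e$ with $x\in\cM$.

\subsubsection{Expansion and erasures}

We say that $\cG$ is an \emph{$(s,\epsilon)$-expander} if $|\cN(S)|\ge(1-\epsilon)d|S|$ for every set $S$ of at most $s$ variables. Counting edges shows that at least $(1-2\epsilon)d|S|$ checks then have exactly one neighbor in $S$.

\begin{proposition}\label{prop:exp}
Fix $\epsilon\in(0,0.3]$. There is $c_\epsilon>0$ such that, if $\epsilon d\ge1.2$, then $\cG$ is w.h.p. an $(s_\epsilon,\epsilon)$-expander with $s_\epsilon=c_\epsilon\frac md(\frac mn)^{1/(\epsilon d-1)}$.
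\end{proposition}

\begin{proof}
Reveal the $dr$ draws of $r$ given variables one at a time. Each draw repeats an earlier one with conditional probability at most $dr/m$. Taking $c_\epsilon\le\epsilon/\ee$, for $r\le s_\epsilon$ there are more than $\epsilon dr$ repeats with probability at most $(\ee dr/(\epsilon m))^{\epsilon dr}$. So some set of size $r$ fails to expand with probability at most $\beta_r^r$, where
\[
\beta_r=\frac{\ee n}r\Big(\frac{\ee dr}{\epsilon m}\Big)^{\epsilon d}
=\frac{\ee^2d}\epsilon\Big(\frac{\ee c_\epsilon}\epsilon\cdot\frac r{s_\epsilon}\Big)^{\epsilon d-1}.
\]
Since $\epsilon d-1\ge\epsilon d/6\ge1/5$, a small $c_\epsilon$ independent of $d$ ensures $\beta_r\le\frac12(r/s_\epsilon)^{1/5}$. Then $\sum_{r\le s_\epsilon}\beta_r^r=O(s_\epsilon^{-1/5})$. This tends to zero because $s_\epsilon\ge c_\epsilon n/w^6$.
\end{proof}

We use two local procedures from Viderman's expander decoder \cite{Vid13}.
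\begin{itemize}
\item \emph{Marking} starts from a set $J_0$ of marked checks and a threshold $\tau$. As long as some unmarked variable has at most $\tau d$ unmarked neighbors, that variable and all its neighbors are marked. Let $F$ and $J=J_0\cup\cN(F)$ be the final sets of marked variables and checks.
\item \emph{Peeling} treats the values on $F$ as unknown. In each round, every check with exactly one unknown neighbor solves its equation for that neighbor, which adopts one of the values it receives.
\end{itemize}

\begin{lemma}\label{lem:mark}
Let $\cG$ be an $(s,\epsilon)$-expander, with $s$ an integer and $\epsilon\le0.3$. If $|J_0|<(1-\epsilon-\tau)ds$, then
\[
|F|\le\frac{|J_0|}{(1-\epsilon-\tau)d}<s .
\]
Peeling then ends in $O(\log n)$ rounds. If the values outside $F$ are within $\gamma$ of those of $x\in\cM$, all final values are within $\kappa^{O(\log n)}\gamma$ of those of $x$.
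\end{lemma}

\begin{proof}
The first $r\le s$ marked variables have at least $(1-\epsilon)dr$ neighbors and at most $|J_0|+\tau dr$. Hence $r\le|J_0|/((1-\epsilon-\tau)d)<s$, so the process never reaches $s$ variables. During peeling, the set $U$ of unknown variables has at least $0.4d|U|$ checks with exactly one neighbor in $U$. Each round therefore determines at least $0.4|U|$ variables. It multiplies the largest error by at most $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We run Viderman's decoder over the reals. Take $\epsilon=0.3$, $\tau=0.6$, $s=\lfloor s_{0.3}\rfloor$ and $J_0=\supp(\hat By)$. If $|\supp e|<s/10$, then $|J_0|<ds/10$ and Lemma~\ref{lem:mark} applies.

Suppose that $U=\supp(e)\setminus F$ is nonempty. Some $j\in U$ has at least $0.4d$ checks with no other neighbor in $U$. Each such check is either adjacent to $F$, or contains exactly one error and so lies in $J_0$. Thus $j$ has at most $0.6d$ unmarked neighbors and would have been marked. We conclude that $\supp e\subseteq F$, and peeling returns $x$ exactly. Marking and peeling take $O(s+\log n)$ rounds.
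\end{proof}

\subsubsection{A null space property beyond expansion}

Now let $d\ge C_1L$. Fix $\epsilon=(\mu/96)^2$, $c_1=\min\{c_\epsilon/\ee,1/2\}$ and $s=\lfloor c_1m/d\rfloor$. If $C_1\ge2/\epsilon$, then $\epsilon d-1\ge L$, so $\cG$ is w.h.p. an $(s,\epsilon)$-expander by Proposition~\ref{prop:exp}. Note that $c_1m/2\le ds\le m/2$.

Call a variable $j$ \emph{regular} if
\[
\|\hat B_j\|_2\le3\sqrt d\qquad\text{and}\qquad\|\hat B_j\|_1\ge\mu d/4 .
\]
Before any query arrives, run marking with $\tau=1-2\epsilon$, taking $J_0$ to be the neighborhood of the irregular variables. (The robustness of expanders to deleted equations is also used in \cite{KKMR22}.) Put $V=[n]\setminus F$, and let $A$ be the submatrix of $\hat B$ with rows outside $J$ and columns in $V$. Every variable in $V$ is regular and has at most $2\epsilon d$ neighbors in $J$. No check outside $J$ meets $F$, so $Ax_V=0$ for all $x\in\cM$.

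\begin{proposition}\label{prop:nsp}
For suitable constants $c_*$ and $C_1$, w.h.p. $|F|<s$ and
\begin{equation}\label{eq:nsp}
\|h_S\|_1\le\frac14\|h\|_1+\frac1{2\sqrt d}\|Ah\|_1
\end{equation}
for all $h\in\mathbb R^V$ and all $S\subseteq V$ with $|S|\le k:=\lfloor c_*m/L\rfloor$.
\end{proposition}

The proof needs two uniform estimates for $B$. The second is a small-ball argument in the spirit of \cite{Men15}, applied only to vectors that are spread out.

\begin{lemma}\label{lem:upper}
There is a constant $C_2$ such that, if $K\log(\ee n/K)\le m$, then w.h.p. $\|Bv\|_1\le\frac12C_2\sqrt{md}\,\|v\|_2$ for all $K$-sparse $v$.
\end{lemma}

\begin{proof}
Condition on $\cG$, and fix a unit vector $v$ and $z\in\{\pm1\}^m$. Then $z^TBv$ is a linear combination of the $R_{ij}$ whose squared coefficients sum to at most $d$. It exceeds $C\sqrt{md}$ with probability at most $\ee^{-5m}$. Take a $1/2$-net of size at most $5^K$ in the unit sphere of each support. There are at most $2^m\binom nK5^K\le\ee^{4m}$ pairs $(z,v)$. Passing from the nets to the spheres loses a factor of two.
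\end{proof}

\begin{lemma}\label{lem:lower}
For every constant $M$ there are constants $\rho,c_2>0$ with the following property. Let $K=\lfloor c_2m/L\rfloor$. Then $K\log(\ee n/K)\le m$, and if $s\le K$, w.h.p.
\[
\sum_{i\notin\cN(T)\cup J'}|(Bv)_i|\ge\rho\sqrt{md}\,\|v\|_2
\]
for all sets $T$ of $s$ variables, all sets $J'$ of at most $\rho m$ checks, and all $K$-sparse $v$ that vanish on $T$ and satisfy $\|v\|_\infty\le M\sqrt{d/m}\,\|v\|_2$.
\end{lemma}

\begin{proof}
Fix $T$ and an admissible unit vector $v$, and condition on the columns in $T$. At least $m/2$ checks lie outside $\cN(T)$. Put $Z_i=\sum_j\xi_{ij}v_j^2$. Since $\theta\ge d/(2m)$,
\[
\E Z_i=\theta,\qquad\E Z_i^2\le\theta^2+\theta\|v\|_\infty^2\le(1+2M^2)\theta^2 .
\]
By the Paley--Zygmund inequality, $Z_i\ge\theta/2$ with probability at least $1/(4+8M^2)$. The $\xi_{ij}$ are occupancy indicators of independent balls-and-bins experiments, so they are negatively associated. The indicators of the events $Z_i\ge\theta/2$ are increasing functions of disjoint sets of them, and therefore obey Chernoff's bound \cite{DR98}.

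Given $\cG$, the variables $(Bv)_i$ are independent, with mean zero, variance $Z_i$ and fourth moment at most $\max\{3,\E R^4\}Z_i^2$. By Paley--Zygmund again, $(Bv)_i^2\ge Z_i/4$ with probability bounded below by a constant. Two applications of Chernoff's bound now give $\rho=\rho(M)>0$ such that, except with probability $2\ee^{-\rho m}$, at least $9\rho m$ checks outside $\cN(T)$ satisfy $|(Bv)_i|\ge\frac14\sqrt{d/m}$. On this event, the sum in the lemma is at least $2\rho\sqrt{md}$ for every $J'$.

For each $T$ and each set of $K$ coordinates, choose a $(\rho/C_2)$-net inside the set of admissible unit vectors supported there. The number of pairs $(T,v)$ is at most $(\ee n/K)^{2K}(1+2C_2/\rho)^K$. Since $L\ge1$,
\[
K\le K\log(\ee n/K)\le c_2\big(3+\log(1/c_2)\big)m .
\]
For small $c_2$, the right side is at most $m$ and the number of pairs is at most $\ee^{\rho m/2}$. So w.h.p. the bound holds on all the nets. By Lemma~\ref{lem:upper}, passing to an arbitrary admissible unit vector loses at most $\rho\sqrt{md}$.
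\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nsp}]
Take $\rho$, $c_2$ and $K$ from Lemma~\ref{lem:lower} with $M=32C_2/(\mu c_1)$. We choose $c_*$ in Step 4 and $C_1$ last. For large $C_1$ we have $s\le K$.

\emph{Step 1: few nodes are marked.} Condition on $\cG$ being an $(s,\epsilon)$-expander, so that $(1-\epsilon)d\le|\cN_j|\le d$. For any $\Lambda$ as in \eqref{eq:Lambda}, the variable $j$ is regular if $\|B_j\|_2^2\le2d$ and $\|B_j\|_1\ge\mu d/2$. By Bernstein's inequality this fails with probability at most $C\ee^{-cd}$, independently over $j$. By Chebyshev's inequality there are w.h.p. at most $Cn\ee^{-cd}+n^{2/3}$ failures. Thus
\[
|J_0|/m\le Cd\,\ee^{L-cd}+wn^{-1/3}.
\]
The right side is below any prescribed constant if $C_1$ and $n$ are large. Lemma~\ref{lem:mark} then gives $|F|<s$ and $|J|\le(1+1/\epsilon)|J_0|\le\rho m$.

\emph{Step 2: vectors with at most $s$ entries.} We adapt the argument of \cite{BGIKS08} to show that
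\begin{equation}\label{eq:rip1}
\|Aa\|_1\ge\mu d\|a\|_1/8\qquad\text{for all $s$-sparse }a\in\mathbb R^V .
\end{equation}
Order $\supp a$ by decreasing $|a_j|$. Call an edge $(i,j)$ \emph{lost} if $i\in J$ or if $i$ is adjacent to an earlier variable. Let $\ell_j$ be the sum of $|\hat B_{ij}|$ over the lost edges at $j$. By expansion and the definition of $V$, the first $r$ variables have at most $\epsilon dr+2\epsilon dr$ lost edges. By Cauchy--Schwarz and regularity, their values $\ell_j$ sum to at most $\sqrt{3\epsilon dr}\sqrt{9dr}\le6\sqrt\epsilon\,dr$. Summation by parts gives $\sum_j|a_j|\ell_j\le6\sqrt\epsilon\,d\|a\|_1$. Each check outside $J$ that meets $\supp a$ has exactly one edge to it that is not lost. Hence
\[
\|Aa\|_1\ge\sum_j|a_j|\big(\|\hat B_j\|_1-2\ell_j\big)\ge(\mu/4-12\sqrt\epsilon)\,d\|a\|_1=\mu d\|a\|_1/8 .
\]

\emph{Step 3: the largest $K$ entries.} Given $h$, let $T$ index its $s$ largest entries in magnitude. Let $a$ be the part of $h$ on $T$, and let $v$ be the part formed by the next $K-s$ entries. Put $X=d\|a\|_1$ and $Y=\sqrt{md}\,\|v\|_2$.

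If $C_2Y\le\mu X/16$, then \eqref{eq:rip1} and Lemma~\ref{lem:upper} give
\[
\|A(a+v)\|_1\ge\mu X/8-C_2Y\ge\mu X/16 .
\]
Otherwise $X<16C_2Y/\mu$, and therefore
\[
\|v\|_\infty\le\frac{\|a\|_1}s\le\frac{2X}{c_1m}\le M\sqrt{d/m}\,\|v\|_2 .
\]
The checks outside $\cN(T)$ do not see $a$, so Lemma~\ref{lem:lower} with $J'=J$ gives $\|A(a+v)\|_1\ge\rho Y/2$. In both cases
\[
\|A(a+v)\|_1\ge c_3(X+Y),
\]
where $c_3>0$ depends only on $\mu$, $C_2$ and $\rho$.

\emph{Step 4: the remaining entries.} Split the other entries of $h$, in decreasing order of magnitude, into blocks of size $K$. The $\ell_2$ norm of each block is at most $K^{-1/2}$ times the $\ell_1$ norm of the preceding $K$ entries. By Lemma~\ref{lem:upper},
\[
c_3(X+Y)\le\|Ah\|_1+C_2\sqrt{md/K}\,\|h\|_1 .
\]
If $k\ge m/d$, then for $|S|\le k$,
\[
\|h_S\|_1\le\|a\|_1+\sqrt k\,\|v\|_2\le\sqrt{\frac k{md}}\,(X+Y)
\le\frac1{c_3}\sqrt{\frac k{md}}\,\|Ah\|_1+\frac{C_2}{c_3}\sqrt{\frac kK}\,\|h\|_1 .
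\]
Choose $c_*$ so that $k\le c_3^2m/4$ and $k\le c_3^2K/(16C_2^2)$. Then require $C_1\ge2/c_*$, which ensures $k\ge m/d$. This proves \eqref{eq:nsp}.
\end{proof}

\subsubsection{Iterative decoding algorithm}

The algorithm in Fig.~\ref{fig:recall} minimizes
\[
f(u)=\|u-y_V\|_1+d^{-1/2}\|Au\|_1,\qquad u\in\mathbb R^V .
\]
It is a restarted mirror descent, a known method for sharp $\ell_1$ problems (see \cite{DW23}). We use the hyperbolic mirror map of \cite{GHS20}. This map needs no normalization across coordinates, so every update is local.

\begin{figure}[ht]
\hrule\smallskip
\textbf{Input:} $y$, $\Delta$, $r$. Let $\lambda=1/(1024d)$, $t_0=\lceil32\lambda^{-1}\log(2n)\rceil$, $\bar u=y_V$ and $D=\Delta$.\\
Repeat the following \emph{epoch} $r$ times.
\begin{enumerate}
\item Set $\phi=0\in\mathbb R^V$ and perform $t_0$ rounds of these updates.
\begin{itemize}
\item Each variable $j\in V$ sends $u_j=\bar u_j+(D/n)\sinh\phi_j$.
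\item Each check $i\notin J$ returns $z_i=\sgn((Au)_i)$.
\item Each variable computes $g_j=\sgn(u_j-y_j)+d^{-1/2}\sum_iA_{ij}z_i$ and sets $\phi_j\leftarrow\phi_j-\lambda g_j$.
\end{itemize}
\item Each variable replaces $\bar u_j$ by the average of the $t_0$ values it sent. Set $D\leftarrow D/2$.
\end{enumerate}
\textbf{Output:} $\bar u$ on $V$, extended to $F$ by peeling.
\smallskip\hrule
\caption{Recall with sign messages from the checks.}\label{fig:recall}
\end{figure}

\begin{theorem}\label{thm:recall}
Assume \eqref{eq:nsp}. Let $y=x+e$, where $x\in\cM$ and $\|e\|_1\le\Delta$. If $2^{-r}\Delta\ge16\sigma_k(e)$, then after $r$ epochs $\|\bar u-x_V\|_1\le2^{-r}\Delta$.
\end{theorem}

\begin{proof}
Write $\sigma=\sigma_k(e)$ and $h=u-x_V$, and let $S$ index the $k$ largest entries of $e_V$ in magnitude. The vector $g$ is a subgradient of $f$ at $u$. By the triangle inequality and \eqref{eq:nsp},
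\begin{equation}\label{eq:sharp}
\langle g,h\rangle\ge f(u)-f(x_V)\ge\|h\|_1-2\|h_S\|_1-2\sigma+d^{-1/2}\|Ah\|_1\ge\tfrac12\|h\|_1-2\sigma .
\end{equation}
A regular column has $\ell_1$ norm at most $3d$, so $\|g\|_\infty\le4\sqrt d$.

Consider an epoch that starts with $\|\bar u-x_V\|_1\le D$, and define
\[
\Psi(\phi)=\frac Dn\sum_{j\in V}\cosh\phi_j-\langle\phi,x_V-\bar u\rangle .
\]
Its gradient is $h$. Since $\cosh\le1+|\sinh|$, we have $\frac Dn\sum_j\cosh\phi_j\le D+\|u-\bar u\|_1\le2D+\|h\|_1$. As $\lambda\|g\|_\infty\le1/2$, each $\cosh\phi_j$ grows by a factor less than two along a step. Taylor's formula and \eqref{eq:sharp} give
\begin{align*}
\Psi(\phi)-\Psi(\phi-\lambda g)&\ge\lambda\langle g,h\rangle-16d\lambda^2(2D+\|h\|_1)\\
&\ge\lambda\big(\tfrac14\|h\|_1-2\sigma-\tfrac1{32}D\big).
\end{align*}
On the other hand, $\Psi(0)\le D$, and for every $\phi$,
\[
\Psi(\phi)\ge D\Big(\frac{\ee^{\|\phi\|_\infty}}{2n}-\|\phi\|_\infty\Big)\ge D\big(1-\log(2n)\big).
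\]
Summing over the $t_0$ rounds shows that the average of $\|h\|_1$ is at most
\[
8\sigma+\frac D8+\frac{4D\log(2n)}{\lambda t_0}\le8\sigma+\frac D4 .
\]
Each of the $r$ epochs has $D\ge32\sigma$, so this is at most $D/2$. By convexity, the new $\bar u$ is within $D/2$ of $x_V$. The theorem follows by induction.
\end{proof}

If $e$ is $k$-sparse, then $\sigma_k(e)=0$ and the theorem applies for every $r$. An epoch takes $O(d\log n)$ rounds, and Lemma~\ref{lem:mark} controls the peeling. This proves part (c) and completes the proof of Theorem~\ref{thm:main}.

For general $e$ and a given $\sigma>\sigma_k(e)$, stop as soon as $D\le32\sigma$. The $\ell_1$ error on $V$ is then at most $32\sigma$. So the algorithm is $k$-stable on $V$, and $|V|\ge n-s=(1-o(1))n$.

\section{Proof of Proposition~\ref{prop:limits}: limits on recall}\label{sec:limits}

Suppose that a procedure is $k$-stable on $V$, where $|V|\ge n/2$. Let $h\in\cM$ be supported in $V$. The query $y=h$, with $\Delta=\|h\|_1$ and any $\sigma>\sigma_k(h)$, is consistent with both $x=0$ and $x=h$. Hence $\|h\|_1\le C\sigma_k(h)$. It is known that if this inequality holds on the kernel of an $m\times n'$ matrix with $m<n'$ and $k\ge2$, then $k\log(\ee n'/k)=O(m)$, with a constant depending on $C$ \cite[Chapter 11]{FR13}. Taking $n'=|V|$ gives $k=O(m)$, and substituting this back gives $k=O(m/L)$.

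For the second claim, fix a set of $r=\lceil m(2m/n)^{1/(d-1)}\rceil$ checks. The number of columns supported in this set is binomial with mean $n(r/m)^d\ge2r$. W.h.p. there are at least $r+1$ such columns, and any $r+1$ of them are linearly dependent. So two messages differ in at most $r+1$ coordinates, which forces $k\le r$. \qed

\medskip\noindent\textbf{Concluding remarks.}
We have not optimized the constants, and we have not treated the binary datasets of \cite{MR17}. Our learning phase does not cover $w=o(\log n)$, where $B$ has zero rows and one would have to learn some other network that supports recall. It also remains open whether $O(w\log n)$ examples suffice for polynomial-time learning.

\appendix
\section{Proof of Lemma~\ref{lem:structure}}\label{app}

\paragraph{(a) Degrees and weights.}
The size $|S_i|$ is binomial with mean $(1-o(1))w$. The number of entries of $b_i$ of magnitude at least $1/2$ is binomial with mean $\Omega(w)$, since $R$ has variance one. Chernoff's bound and a union bound give the claims about rows when $C_0$ is large. Sub-Gaussian tails and Bernstein's inequality give, w.h.p., $|B_{ij}|\le C\sqrt{\log n}$ and $\|B_j\|_2^2\le C(d+\log n)$ for all $i,j$. The last bound is at most $w/50$ for small $c_0$ and large $C_0$, because
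\begin{equation}\label{eq:small}
d+\log n\le(c_0+1/C_0)\,w .
\end{equation}

\paragraph{(b) The spectrum.}
Condition on a graph with $0.9w\le|S_i|\le1.1w$ for all $i$. By Bernstein's inequality, w.h.p. all diagonal entries of $BB^T$ are within $w/4$ of $w$. We bound the off-diagonal part $H$ by the comparison method of Bandeira and van Handel \cite{BvH16}, which was applied to Gram matrices in \cite{CHZ22}.

Let $g$ be standard Gaussian. Independently, let $\zeta$ equal $2$ with probability $1/3$ and $-1$ otherwise. Then $\E\zeta=0$ and $\E\zeta^r\ge1$ for all integers $r\ge2$. For large $C$, the centered sub-Gaussian variable $\tilde R=C|g|\zeta$ therefore satisfies $\E\tilde R^r\ge|\E R^r|$ for all $r\ge1$. Let $W=\lceil1.1w\rceil$, and let $q$ be the least even integer with $q\ge\log n$. Let $Y$ be a $(d+q)\times(W+q)$ matrix of independent copies of $\tilde R$, and let $\tilde H$ be the off-diagonal part of $YY^T$.

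Expand $\E\tr H^q$ over the closed walks of length $2q$ in $\cG$ that start at a check and have distinct consecutive checks. A walk contributes the product, over its edges, of the moment of $R$ given by the multiplicity of the edge. Group the walks by \emph{shape}, that is, relabel the checks and the variables in order of first appearance. A shape with $a$ checks and $a'$ variables has at most $md^{a-1}W^{a'}$ realizations in $\cG$. Since $a,a'\le q$, it has at least $d^aW^{a'}$ realizations in the complete bipartite graph underlying $Y$. All contributions for $Y$ are nonnegative, so
\[
\E\|H\|^q\le\E\tr H^q\le m\,\E\tr\tilde H^q\le n^2\,\E\|\tilde H\|^q .
\]
We have $\|\tilde H\|\le2\|YY^T-\E YY^T\|$. For a $D\times D'$ matrix $Y$ with i.i.d. centered sub-Gaussian entries, the last norm exceeds $C(\sqrt{D'(D+u)}+D+u)$ with probability at most $2\ee^{-u}$ \cite[Theorem 4.6.1 and its proof]{Ver18}. Integrating this tail gives $(\E\|\tilde H\|^q)^{1/q}\le C\sqrt{w(d+q)}$. By Markov's inequality, $\|H\|\le\ee^3C\sqrt{w(d+q)}$ with probability at least $1-1/n$. By \eqref{eq:small}, this is at most $w/4$ for small $c_0$ and large $C_0$.

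\paragraph{(c) Short cycles.}
Two close pairs in $S_i$ give two distinct cycles through $i$, each of length at most $4t+2$. Take the first cycle. From $i$, follow the second along an edge that is not in the first, until it meets the first again. The resulting subgraph has $r\le8t+3$ vertices and $r+1$ edges. For each $r$ it has $O(r^2)$ possible shapes.

Any $r+1$ given edges are all present with probability at most $(d/m)^{r+1}$. So the expected number of copies of a shape with $a$ variables is at most
\[
n^am^{r-a}(d/m)^{r+1}=w^ad^{r-a}\,\frac wn\le\frac{w^{r+1}}n .
\]
The total over all shapes is $\exp(O(\log^2w))/n=o(1)$.

\paragraph{(d) Sparse vectors in the row space.}
This is an analogue of the uniqueness theorem of \cite{SWW12}. Assume (a)--(c). By (c), the supports of two rows share at most two variables.

First let $v=B^Tu$ be a nonzero vector of the row space whose support is minimal under inclusion and has size at most $1.1w$. Put $I=\supp u$ and $r=|I|$. Let $\pi_0=1-\max_a\mathbb P\{R=a\}>0$ and $r_0=\lceil9/\pi_0\rceil$. Suppose that $2\le r<r_0$. Each row in $I$ has at least $0.9w-2r_0$ variables that lie in no other row of $I$. Then $|\supp v|\ge1.8w-4r_0>1.1w$, a contradiction.

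Next suppose that $r\ge r_0$. The columns on which $v$ vanishes, restricted to $I$, have rank exactly $r-1$. Otherwise the row space would contain a vector independent of $v$ and supported in $\supp v$, and a combination of the two would have smaller support. So there is a set $T$ of $r-1$ columns such that $u_I$ spans the left kernel of $B_{IT}$.

We now take a union bound over $(I,T)$ in the unconditioned model. Fix $I$ and $T$, and reveal the columns in $T$. Suppose that the left kernel of $B_{IT}$ is spanned by a vector $u_I$ with no zero entry. Independently for each $j\notin T$,
\[
\mathbb P\{\langle u,B_j\rangle\ne0\}\ge\pi_0\,\mathbb P\{\cN_j\cap I\ne\emptyset\}\ge\frac{\pi_0}2\min\{1,rd/m\}.
\]
The expected size of $\supp(B^Tu)$ is thus at least $\frac{\pi_0}4\min\{n,rw\}\ge2.2w$. By Chernoff's bound, this size is at most $1.1w$ with probability at most $\exp(-\frac{\pi_0}{32}\min\{n,rw\})$. The logarithm of the number of pairs $(I,T)$ is at most
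\[
2r\log(\ee n/r)\le\min\{2m\log(\ee n/m),\ 2r\log(\ee n)\}\le\frac{\pi_0}{64}\min\{n,rw\}
\]
for small $c_0$ and large $C_0$. The total probability over all $r\ge r_0$ is at most $m\ee^{-\pi_0w/64}=o(1)$. Hence w.h.p. every such $v$ has $r=1$.

Finally, let $v$ be any vector of the row space with $|\supp v|\le1.1w$. The vectors of the row space supported in $\supp v$ form a subspace, which is spanned by its vectors of minimal support. We have shown that these are multiples of rows. Two rows together cover at least $1.8w-2>1.1w$ coordinates, so only one row can occur. \qed

\end{document}
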